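# Optimal Regret for Uplifting Bandits with Unknown Affected Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

In an uplifting bandit, the reward is the sum of $m$ observed payoffs, and each of $K$ actions moves at most $L$ of them away from a common baseline. When only $L$ is known, Hsieh, Kasiviswanathan and Kveton (2022) proved a regret bound of order $KL^2\log(KmT)/\Delta$ for horizon $T$ and gap $\Delta$. We strengthen this theorem in three ways, with no additional assumption.

First, in the leading term, the factor $L^2$ that multiplies $\log T$ is replaced by the largest variance of a sum of $L$ payoffs. This variance is not given to the learner, and it is at most $L$ for uncorrelated payoffs. Second, we show that the minimax regret is $\Theta(\min\{LT,\,L\sqrt{KT\log(em/L)}\})$. Third, we remove the need to know $L$ and the need for exact sparsity, and we determine the price of not knowing $L$ up to a universal constant.

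## 1 Introduction

Many decisions are judged by a total over a large population, although each decision reaches only a small part of it. A promotion, for example, is judged by overall sales but changes the demand for a few products. Hsieh et al. (2022) modeled this situation as an *uplifting bandit*, in which the learner sees every term of the total.

Their main result, Theorem 2 of that paper, treats a learner who knows neither the baseline nor the affected variables, but knows a bound $L$ on their number. With probability $1-\delta$, their algorithm has regret

$$
R_T\le\sum_{a:\Delta^a>0}\left(\frac{512L^2\log(2KmT/\delta)}{\Delta^a}+\Delta^a\right).\tag{1}
$$

To our knowledge, this is still the best guarantee for the problem. It charges every instance for the worst possible correlation between payoffs, it does not identify the minimax rate, and it applies only if the supplied $L$ is valid. Hsieh et al. list the use of the noise covariance and adaptation to misspecification as open directions.

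**Our Contributions.** We address all three limitations; see Table 1.

1. *Adaptation to the covariance* (Theorem 1). Let $V$ be the largest variance of a sum of at most $L$ payoffs, and let $v\le1$ be the largest variance of one payoff. We replace $L^2\log(KmT/\delta)$ by $V\log(KT/\delta)+vL^2\log(em/L)$, up to a remainder of lower order in $1/\Delta$. The algorithm knows neither $V$ nor $v$, and its bound never exceeds (1), constants included.
2. *The minimax rate* (Theorem 2 and Corollary 1). We determine the worst-case regret up to a universal constant for all $K\ge2$, $m$, $L$ and $T$.
3. *Unknown and approximate sparsity* (Theorem 2 and Corollary 2). The minimax algorithm needs only a guess $L_0$, which may be wrong. With $L_0=1$, its regret is $O(L^2\sqrt{KT\log(em)})$ for every $L$ at once. For long horizons, any policy is matched at all sparsity levels simultaneously, up to a constant, by some choice of $L_0$.

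| Setting | Previous bound | This paper |
|---|---|---|
| $L$ known, gaps $\Delta$ | $KL^2\log(KmT)/\Delta$ | $K\big(V\log(KT)+vL^2\log(em/L)\big)/\Delta$ |
| $L$ known, worst case | $L\sqrt{KT\log(KmT)}$ | $\psi(L)\sqrt{KT}$ |
| $L\ge L_0$ unknown, worst case | $m\sqrt{KT}$ (structure ignored) | $\psi(L)^2\sqrt{KT}/\psi(L_0)$ |

*Table 1: Leading terms of the regret up to universal constants, where $\psi(s)=s\sqrt{\log(em/s)}$.*

**Organization.** Section 2 defines the model. Sections 3 and 4 present the algorithms and their guarantees, and Section 5 gives the lower bounds. Section 6 discusses earlier work and the origin of our tools. Proofs are in the appendices.

## 2 Problem Description

There are $K\ge2$ actions and $m$ variables. In round $t$, the learner takes an action $a_t$ and observes a fresh payoff vector drawn from a distribution $P^{a_t}$ on $\mathbb R^m$. The reward is the sum of its coordinates. For $x\in\mathbb R^m$ and $S\subseteq[m]$, we write $x(S)=\sum_{i\in S}x_i$.

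**Noise.** Let $y^a\sim P^a$ have mean $\mu^a$. As in Hsieh et al. (2022), each coordinate of the noise is $1$-sub-Gaussian:

$$
\mathbb E\exp\big(\lambda(y^a_i-\mu^a_i)\big)\le e^{\lambda^2/2}\quad\text{for all }\lambda\in\mathbb R.
$$

The coordinates may depend on each other arbitrarily.

**Sparsity.** There is an unknown baseline $\mu^0\in\mathbb R^m$. For $s\in[m]$, define

$$
\varepsilon_s=\max_{a\in[K]}\ \min_{|S|\le s}\ \sum_{i\notin S}|\mu^a_i-\mu^0_i|.
$$

The instance is *$s$-sparse* if $\varepsilon_s=0$. Hsieh et al. also require the unaffected variables to keep their baseline distribution. Our upper bounds do not need this, and the instances in our lower bounds satisfy it.

**Regret.** Let $r^a=\mu^a([m])$, let $a^\star$ maximize $r^a$, and let $\Delta^a=r^{a^\star}-r^a$. If $N^a_t$ counts the plays of $a$ in the first $t$ rounds, the regret is $R_T=\sum_aN^a_T\Delta^a$.

**Notation.** The letters $c$ and $C$ denote positive universal constants. We set $\psi(s)=s\sqrt{\log(em/s)}$. On $[1,m]$, the functions $\psi(s)$ and $\psi(s)^2/s$ are nondecreasing, $\psi(s)/s$ is nonincreasing, and $s\le\psi(s)\le m$.

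## 3 Case of a Known Bound on the Number of Affected Variables

In this section, the instance is $L$-sparse and the learner knows $L\in[m]$. Define

$$
V=\max_a\max_{|S|\le L}\operatorname{Var}\big(y^a(S)\big),\qquad v=\max_{a,i}\operatorname{Var}(y^a_i).
$$

We always have $V\le vL^2\le L^2$. If no two payoffs are positively correlated, then $V\le vL$.

**Comparing two actions.** The vector $\mu^a-\mu^b$ has at most $2L$ nonzero entries, and they sum to $r^a-r^b$. We estimate this sum without identifying the entries. Let

$$
\Phi(x)=\max_{|S|\le2L}x(S)+\min_{|S|\le2L}x(S),\qquad \|x\|=\max_{|S|\le L}|x(S)|.
$$

If $\theta$ has at most $2L$ nonzero entries, the two terms of $\Phi(\theta)$ collect its positive and negative entries, so $\Phi(\theta)=\theta([m])$. Each term is $2$-Lipschitz for $\|\cdot\|$. Hence

$$
|\Phi(x)-\theta([m])|\le4\|x-\theta\|\quad\text{for all }x\in\mathbb R^m.\tag{2}
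$$

**An empirical radius.** Fix $\delta\in(0,1)$ and set

$$
\ell=\log\frac{2KT^2}{\delta},\qquad\Lambda=\log\frac{em}{L},\qquad d=\ell+\Lambda,\qquad k=\lceil\ell/\Lambda\rceil.
$$

For a positive semidefinite matrix $M$, let

$$
w(M)=\max_{|S|\le L}\left\{\Big(1-\frac1k\Big)\frac{\mathbf 1_S^\top M\mathbf 1_S}{L^2}+\frac1{kL}\sum_{i\in S}M_{ii}\right\}.
$$

Consider a sample $z_1,\dots,z_n\in\mathbb R^m$ with average $\bar z$ and empirical covariance $\hat\Sigma=\frac1n\sum_j(z_j-\bar z)(z_j-\bar z)^\top$. With $x=d/n$ and $h=\log(e+1/x)$, its radius is

$$
\rho=L\min\Big\{\sqrt{2x},\ \ 5\sqrt{x\,w(\hat\Sigma)}+25x\sqrt h\Big\}.\tag{3}
$$

> **Algorithm 1 (covariance-adaptive elimination).** Input: $L$, $T$, $\delta$. All actions start active. For $n=1,2,\dots$, until the horizon is reached:
>
> 1. Take each active action $a$ once and call its payoff vector $y^a_n$.
> 2. For distinct active $a,b$, compute the average $\bar z^{ab}_n$ and the radius $\rho^{ab}_n$ of the sample $\big((y^a_j-y^b_j)/\sqrt2\big)_{j\le n}$.
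> 3. Deactivate every $a$ such that $\Phi(\bar z^{ab}_n)+4\rho^{ab}_n<0$ for some active $b\ne a$. If this would remove all actions, keep an arbitrary one.

**Theorem 1.** *On every $L$-sparse instance, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$
R_T\le\sum_{a:\Delta^a>0}\left(\Delta^a+\min\left\{\frac{256L^2d}{\Delta^a},\ \ C\,\frac{V\ell+vL^2\Lambda}{\Delta^a}+CLd\sqrt{\log\Big(e+\frac L{\Delta^a}\Big)}\right\}\right).
$$

Since $d\le2\log(2KmT/\delta)$, the first entry of the minimum already implies (1). The second entry separates two costs. The term $V\ell$ pays for high confidence. The term $vL^2\Lambda$ pays for not knowing where the effects are, and it does not grow with $T$.

Taking $\delta=1/T$ gives

$$
\limsup_{T\to\infty}\frac{\mathbb ER_T}{\log T}\le C\sum_{a:\Delta^a>0}\left(\frac V{\Delta^a}+L\sqrt{\log\Big(e+\frac L{\Delta^a}\Big)}\right).
$$

For uncorrelated payoffs and small gaps, this improves the coefficient in (1) by a factor of order at least $L$.

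**Remark 1.** Evaluating $w$ exactly requires a search over subsets, but a constant-factor approximation suffices. Appendix A.4 gives a randomized one. With it, Algorithm 1 runs in time polynomial in $K,m,T,1/\delta$, and Theorem 1 still holds.

## 4 Case of an Unknown Number of Affected Variables

We now assume nothing about sparsity. The learner chooses a parameter $L_0\in[m]$, the level at which it wants to be minimax optimal.

After one play of each action, time is divided into epochs $\{H+1,\dots,2H\}$ with $H=K,2K,4K,\dots$. Let $\mathcal U=\{L_0,2L_0,4L_0,\dots\}\cap[m]$. Within epoch $H$, define

$$
\beta=\psi(L_0)\sqrt{H/K},\qquad c_u(n)=\frac\beta{un}+\frac{u\log(em/u)}\beta\quad(u\in\mathcal U),
$$

$$
p(n)=\min_{u\in\mathcal U}c_u(n),\qquad q(n)=c_{L_0}(n).
$$

We shrink estimated differences with the asymmetric soft threshold

$$
\eta(x;P,Q)=(x-P)_+-(-x-Q)_+.
$$

Positive differences are shrunk with the smaller threshold $p$, and negative ones with the larger threshold $q$. The reason is that the two errors have different consequences. A spurious positive difference causes extra plays, which correct it. A spurious negative difference can keep the optimal action from being played.

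> **Algorithm 2 (asymmetric thresholding).** Input: $L_0$. Take each action once. In round $t>K$, write $N^a=N^a_{t-1}$ and let $\hat\mu^a$ be the average payoff vector of $a$ so far. Compute
>
> $$D^{ab}=\sum_{i=1}^m\eta\big(\hat\mu^a_i-\hat\mu^b_i;\ p(N^a)+p(N^b),\ q(N^a)+q(N^b)\big),$$
>
> and take an action that maximizes the index
>
> $$\tau^a=\sum_{b=1}^K\frac{N^b}{t-1}D^{ab}+\frac{8\beta}{N^a}.$$

The learner's own past play serves as the baseline. The weights $N^b/(t-1)$ offset the larger errors of rarely played actions, which avoids a union bound over actions. The algorithm does not use $T$, and a round takes $O(K^2m)$ operations.

**Theorem 2.** *For every instance, every $T$, and every $s\in\{L_0,\dots,m\}$, Algorithm 2 satisfies*

$$
\mathbb ER_T\le185\,\frac{\psi(s)^2}{\psi(L_0)}\sqrt{KT}+4\varepsilon_sT+\sum_a\Delta^a.
$$

On an $L$-sparse instance, take $s=\max\{L,L_0\}$. If $L_0=L$, the leading term is $185L\sqrt{KT\log(em/L)}$, with no logarithm of $K$ or $T$. If $L_0=1$, it is at most $185L^2\sqrt{KT\log(em)}$. If the actions also have small effects on many other variables, the bound selects the best $s$, although the learner knows none of the $\varepsilon_s$. This answers the misspecification question of Hsieh et al.

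**Remark 2.** Proposition 2(c) of Hsieh et al. shows that, without prior knowledge, a *consistent* policy has asymptotic regret of order $m^2\log T/\Delta$ per action on some instances. Theorem 2 makes no claim of consistency. It shows that the polynomial dependence on $m$ disappears for $\sqrt T$ guarantees.

## 5 Lower Bounds

The results of this section hold even if the learner is told the baseline distribution. The first concerns the two leading terms of Theorem 1.

**Proposition 1.** *Let $g$ divide $L$, and let $v\in(0,1]$, $V=vL^2/g$, $\Delta>0$ and $\delta\le1/100$. There is a family of $L$-sparse Gaussian instances, with variance parameters $(V,v)$ and all nonzero gaps in $\{\Delta,2\Delta\}$, with the following property. If a policy satisfies $\mathbb P(R_T\le B)\ge1-\delta$ on every member, then*

$$
B\ge c\min\left\{\Delta T,\ \frac K\Delta\Big(V\log\frac1\delta+vL^2\log\Big(1+\frac m{gL}\Big)\Big)\right\}.
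$$

If $\delta\le1/(KT)$, then $\log(1/\delta)\ge c\ell$. If $g=1$ or $m\ge L^3$, then $\log(1+m/(gL))\ge c\Lambda$. Under these conditions, the expression $V\ell+vL^2\Lambda$ in Theorem 1 is optimal up to a constant.

We turn to worst-case regret. Fix $K,m,T$. Let $\mathcal R_\pi(s)$ be the supremum of $\mathbb ER_T$ under policy $\pi$ over all $s$-sparse instances with expected payoffs in $[0,1]$.

**Proposition 2.** *For every policy $\pi$ and all integers $1\le s_0\le s\le m$,*

$$
\mathcal R_\pi(s)\ge c\min\left\{s_0T,\ \frac{\psi(s)^2KT}{\mathcal R_\pi(s_0)}\right\}.
$$

Combining this with Theorem 2 gives the minimax rate and the price of adaptation.

**Corollary 1.** *For all $K\ge2$, $T\ge1$ and $L\in[m]$,*

$$
\inf_\pi\mathcal R_\pi(L)=\Theta\Big(\min\Big\{LT,\ L\sqrt{KT\log(em/L)}\Big\}\Big).
$$

**Corollary 2.** *Let $T\ge Km^4$. For every policy $\pi$, there is an $L_0\in[m]$ for which Algorithm 2 satisfies*

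$$
\mathcal R_{\mathrm{Alg.\,2}}(s)\le C\,\mathcal R_\pi(s)\quad\text{for all }s\in[m].
$$

## 6 Related Work

The closest work is Hsieh et al. (2022). We take from it the model and the observation that two actions differ on at most $2L$ variables, so that one can serve as a baseline for the other. Their lower bound of order $L^2\log T/\Delta$ per action uses perfectly correlated noise, the case $V=L^2$ of Theorem 1. They also study a learner who knows a lower bound on the nonzero individual effects. We make no such assumption.

**Variance-Adaptive Bandits.** Algorithm 1 is a form of successive elimination (Even-Dar et al., 2006), with empirical Bernstein radii in the spirit of Audibert et al. (2009). Degenne and Perchet (2016) exploit known correlations in semi-bandits, and Perrault et al. (2020) adapt to unknown ones. In those models, the coordinates relevant to each action are known.

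Here they are unknown, and a union bound over all candidate sets would add $L\Lambda$ to the logarithmic factor. We avoid it by combining Maurey's sampling argument (Pisier, 1981) with a PAC-Bayesian change of measure (see Catoni, 2007). The computational use of the same sampling argument follows Barman (2015).

**Sparse Linear Functionals.** For independent standard Gaussian noise, Collier et al. (2017) showed that the sum of an $s$-sparse vector has minimax squared error of order $s^2\log(1+m/s^2)$. Collier et al. (2018) treated unknown $s$, and Xie and Huang (2025) treated general weights. These papers concern estimation with independent coordinates. Thresholding and the $\chi^2$ mixture argument of Appendix B are standard in that literature.

**Minimax Regret and Model Selection.** Audibert and Bubeck (2009) removed the logarithm from the minimax regret of ordinary bandits. Exploration bonuses proportional to $\sqrt T/n$ appear in Simchi-Levi et al. (2022). Trade-offs like that of Proposition 2 are known for ordinary bandits (Lattimore, 2015), for linear bandits of unknown dimension (Zhu and Nowak, 2022), and for causal bandits (Liu et al., 2024). Our lower bound follows their pattern of hiding a better action among those that are rarely played. Their results do not cover sparse effects on an unknown baseline.

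## 7 Concluding Remarks

We determined the minimax regret of uplifting bandits with unknown affected variables, and the long-horizon price of not knowing how many there are. We also showed that the logarithmic regret can be governed by the actual covariance of the payoffs.

Some questions about Theorem 1 remain open. We have not shown that its remainder is necessary. For weakly correlated payoffs and $m<L^3$, Proposition 1 need not match the term $vL^2\Lambda$. Finally, our optimality statements concern classes of instances. For a particular covariance matrix, using unaffected variables as control variates may give further gains.

## Appendix A. Proofs of the Upper Bounds

In both appendices, we draw in advance independent i.i.d. sequences $y^a_1,y^a_2,\dots\sim P^a$, one for each action. The $n$-th play of $a$ reveals $y^a_n$.

### A.1 Concentration Bounds

We append $L$ identically zero coordinates to all vectors. A maximum over sets $S\subseteq[m]$ with $|S|\le L$ then becomes a maximum over subsets of $[m+L]$ of size exactly $L$, which we call *$L$-sets*. For a family $(F_J)$ indexed by tuples $J\in[m+L]^{k'}$, let $\langle F_J\rangle_S$ denote its average over $J\in S^{k'}$.

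**Lemma 1.** *Suppose that $\mathbb Ee^{F_J}\le1$ for every $J\in[m+L]^{k'}$. With probability at least $1-e^{-\ell}$, every $L$-set $S$ satisfies $\langle F_J\rangle_S\le\ell+k'\Lambda$.*

*Proof.* Let $Y$ be the average of $e^{F_J}$ over all tuples. By Jensen's inequality and $(m+L)/L\le e^\Lambda$,

$$
\exp\langle F_J\rangle_S\le\langle e^{F_J}\rangle_S\le e^{k'\Lambda}Y.
$$

Since $\mathbb EY\le1$, Markov's inequality gives $\mathbb P(Y>e^\ell)\le e^{-\ell}$. ∎

The bound $\ell+k'\Lambda$ equals $d$ for $k'=1$. For $k'=k$ it is at most $2d$, because $k\Lambda\le d$.

For $J=(i_1,\dots,i_k)$, let $u_J=(e_{i_1}+\dots+e_{i_k})/k$, where the $e_i$ are the standard basis vectors. Expanding the averages gives

$$
\langle u_J\rangle_S=\mathbf 1_S/L,\qquad w(M)=\max_S\,\langle u_J^\top Mu_J\rangle_S.\tag{4}
$$

**Lemma 2.** *Let $z_1,\dots,z_n$ be i.i.d. with mean $\theta$ and covariance $\Sigma$, and suppose each coordinate of $z_1-\theta$ is $1$-sub-Gaussian. With probability at least $1-(2n+4)e^{-\ell}$, the radius (3) satisfies*

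$$
\|\bar z-\theta\|\le\rho\le L\big(8\sqrt{x\,w(\Sigma)}+82x\sqrt h\big).
$$

*Proof.* Write $\xi_j=z_j-\theta$, $\bar\xi=\bar z-\theta$ and $\hat w=w(\hat\Sigma)$. Define

$$
X_{J,j}=u_J^\top\xi_j,\qquad Q_S=\Big\langle\frac1n\sum_{j=1}^nX_{J,j}^2\Big\rangle_S,\qquad\lambda_0=(32h)^{-1/2}.
$$

By convexity, each $X=X_{J,j}$ is $1$-sub-Gaussian, so $\mathbb Ee^{X^2/4}\le\sqrt2$. If $0<\lambda\le\lambda_0$ and $\lambda|X|>1/2$, then $X^2/8>h$. For such $\lambda$, therefore,

$$
\mathbb E\big[e^{X^2/8}\,\mathbb 1\{\lambda|X|>1/2\}\big]\le\sqrt2\,e^{-h}\le2x.\tag{5}
$$

*Step 1: a bound that ignores the covariance.* Apply Lemma 1 with $k'=1$ to $F_i=\pm\lambda n\bar\xi_i-n\lambda^2/2$, where $\lambda=\sqrt{2x}$. The two signs together give

$$
\|\bar\xi\|\le L\sqrt{2x}.\tag{6}
$$

*Step 2: a bound in terms of $Q_S$.* For every real $t$,

$$
e^{t-t^2}\le1+t+|t|\,\mathbb 1\{|t|>1/2\}.
$$

For $t\ge-1/2$, this follows from $\log(1+t)\ge t-t^2$. For $t<-1/2$, the right side equals $1$ and the left side is smaller.

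Take $t=\pm\lambda X$ with $0<\lambda\le\lambda_0$. Then $|t|\le|X|/\sqrt8\le e^{X^2/8}$, so (5) yields $\mathbb Ee^{\pm\lambda X-\lambda^2X^2}\le e^{2x}$. Hence Lemma 1 applies to

$$
F_J=\sum_{j=1}^n\big(\pm\lambda X_{J,j}-\lambda^2X_{J,j}^2\big)-2d.
$$

We use it for both signs and for $\lambda=\lambda_0/\gamma$ with $\gamma\in[n]$. For these $\lambda$ and all $S$, we obtain

$$
|\bar\xi(S)|/L\le\lambda Q_S+4x/\lambda.\tag{7}
$$

*Step 3: comparison with $\hat w$.* We have

$$
Q_S=\langle u_J^\top\hat\Sigma u_J\rangle_S+\langle(u_J^\top\bar\xi)^2\rangle_S.
$$

The variable $\sqrt n\,u_J^\top\bar\xi$ is $1$-sub-Gaussian, so Lemma 1 applies to $F_J=n(u_J^\top\bar\xi)^2/4-1/2$. It bounds the second average by $(8d+2)/n$, which is at most $9x$ because $d\ge2$. By (4),

$$
\hat w\le\max_SQ_S\le\hat w+9x.\tag{8}
$$

*Step 4: comparison with $w(\Sigma)$.* Use $e^{t^2}\le1+2t^2+e^{t^2}\mathbb 1\{|t|>1/2\}$ with $t=\lambda_0X$. By (5),

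$$
\mathbb Ee^{\lambda_0^2X^2}\le\exp\big(2\lambda_0^2u_J^\top\Sigma u_J+2x\big).
$$

Lemma 1, applied to $F_J=\lambda_0^2\sum_jX_{J,j}^2-2n\lambda_0^2u_J^\top\Sigma u_J-2d$, gives

$$
\max_SQ_S\le2w(\Sigma)+128xh.\tag{9}
$$

*Conclusion.* We have used Lemma 1 a total of $2n+4$ times. Suppose that all these events hold.

If $\hat w>1$, the minimum in (3) is its first entry, and (6) gives $\|\bar\xi\|\le\rho$. Otherwise, choose $\gamma=\max\{1,\lceil\lambda_0\sqrt{\hat w/x}\,\rceil\}$, which lies in $[n]$. For $\lambda=\lambda_0/\gamma$,

$$
\lambda\hat w\le\sqrt{x\hat w},\qquad9\lambda x\le2x,\qquad4x/\lambda\le4\sqrt{x\hat w}+23x\sqrt h.
$$

By (7) and (8), $\|\bar\xi\|/L\le5\sqrt{x\hat w}+25x\sqrt h$. Together with (6), this again gives $\|\bar\xi\|\le\rho$.

Finally, (8) and (9) give $\hat w\le2w(\Sigma)+128xh$. Substituting this into (3) proves the upper bound on $\rho$. ∎

The next lemma is the standard line-crossing inequality in integrated form.

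**Lemma 3.** *Let $S_n$ be the partial sums of i.i.d. $1$-sub-Gaussian variables, and let $\gamma,\lambda>0$. Then*

$$
\mathbb E\sup_{n\ge1}(|S_n|-\gamma-\lambda n)_+\le\frac{e^{-2\gamma\lambda}}\lambda,\qquad\mathbb E\sup_{n\ge1}\frac{(|S_n|-\gamma-\lambda n)_+}n\le\frac{e^{-2\gamma\lambda}}\gamma.
$$

*Proof.* The processes $\exp(\pm2\lambda S_n-2\lambda^2n)$ are nonnegative supermartingales starting at $1$. By Ville's maximal inequality,

$$
\mathbb P(\exists n:|S_n|\ge\gamma+\lambda n)\le2e^{-2\gamma\lambda}.
$$

Replace $\gamma$ by $\gamma+z$ for the first claim, and $\lambda$ by $\lambda+z$ for the second. Then integrate over $z>0$. ∎

### A.2 Known Bound: Proof of Theorem 1

For $a\ne a^\star$, the vectors $(y^a_j-y^{a^\star}_j)/\sqrt2$ satisfy the assumptions of Lemma 2. Their mean has at most $2L$ nonzero entries, which sum to $-\Delta^a/\sqrt2$. Their covariance $\Sigma$ is the average of the covariances of the two actions, so

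$$
w(\Sigma)\le V/L^2+v/k.
$$

Apply Lemma 2 for every $a\ne a^\star$ and every $n\le T/2$. Since $\sum_{n\le T/2}(2n+5)\le2T^2$, the total failure probability is at most $2KT^2e^{-\ell}=\delta$. This count leaves room for one more event per pair $(a,n)$, which we use in Appendix A.4. Assume from now on that no failure occurs.

**The optimal action stays active.** The map $\Phi$ is odd and $\rho^{ab}_n=\rho^{ba}_n$. By (2), for every other active action $a$,

$$
\Phi(\bar z^{a^\star a}_n)+4\rho^{a^\star a}_n\ge\Delta^a/\sqrt2\ge0.
$$

**Number of plays of a suboptimal action.** Suppose that $\Delta^a>0$ and $N^a_T=n+1\ge2$. Then $n\le T/2$, and $a$ survived its $n$-th comparison with $a^\star$. By (2),

$$
0\le\Phi(\bar z^{aa^\star}_n)+4\rho^{aa^\star}_n\le-\Delta^a/\sqrt2+8\rho^{aa^\star}_n.
$$

Since $\rho^{aa^\star}_n\le L\sqrt{2d/n}$, we get $n\le256L^2d/(\Delta^a)^2$. This gives the first entry of the minimum.

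For the second entry, Lemma 2 gives

$$
\Delta^a\le8\sqrt2\,L\big(8\sqrt{x\,w(\Sigma)}+82x\sqrt h\big).
$$

One of the two terms on the right is at least $\Delta^a/2$.

If it is the first term, then $n\le CL^2w(\Sigma)d/(\Delta^a)^2$. Using $V\le vL^2$ and $\ell/k\le\Lambda$, we have

$$
L^2w(\Sigma)d\le\Big(V+\frac{vL^2}k\Big)(\ell+\Lambda)\le V\ell+3vL^2\Lambda.
$$

If it is the second term, then $y=n/d$ satisfies $y\le A\sqrt{\log(e+y)}$ with $A=CL/\Delta^a$. Since $\log(e+y)\le2y$ for $y\ge1$, this implies $y\le1+2A^2$. Substituting this inside the logarithm gives

$$
n\le\frac{CLd}{\Delta^a}\sqrt{\log(e+L/\Delta^a)}.
$$

In both cases, $(n+1)\Delta^a$ obeys the stated bound. Summing over $a$ proves the theorem. ∎

### A.3 Unknown Number of Affected Variables: Proof of Theorem 2

We first bound the error of the threshold in each direction.

**Lemma 4.** *Let $\theta,\xi\in\mathbb R$, $U\ge P\ge0$ and $Q\ge0$, and write $\eta=\eta(\theta+\xi;P,Q)$. Then*

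$$
\eta-\theta\le\min\{|\theta|,P+Q\}+(|\xi|-P)_+,\tag{10}
$$

$$
\theta-\eta\le\min\{|\theta|,2U\}+(|\xi|-U)_++(|\xi|-Q)_+.\tag{11}
$$

*Proof.* If $\theta+\xi>P$, then $\eta-\theta=\xi-P$. Otherwise, $\eta-\theta=\min\{-\theta,\xi+Q\}$, and $\xi+Q\le P+Q+(|\xi|-P)_+$. This proves (10).

If $\theta+\xi<-Q$, then $\theta-\eta=-\xi-Q$. Otherwise, $\theta-\eta=\min\{\theta,P-\xi\}$, and $P-\xi\le2U+(|\xi|-U)_+$. This proves (11). ∎

Fix $s\in\{L_0,\dots,m\}$ and an epoch $H<T$. Let $u\in\mathcal U$ satisfy $u\le s<2u$. Define

$$
\kappa=\frac{\psi(s)^2}{\psi(L_0)^2},\qquad\omega=\frac{\psi(s)^2}\beta=\frac{\kappa K\beta}H.
$$

Because $\psi(s)^2/s$ is nondecreasing, $\kappa\ge s/L_0\ge1$. The definitions of the thresholds then give

$$
s\,q(n)\le\frac{\kappa\beta}n+\omega,\qquad s\,c_u(n)\le\frac{2\beta}n+2\omega.\tag{12}
$$

For any two actions $a,b$, the vector $\mu^a-\mu^b$ has $\ell_1$-norm at most $2\varepsilon_s$ outside some set of at most $2s$ variables. Hence

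$$
\sum_i\min\{|\mu^a_i-\mu^b_i|,y\}\le2sy+2\varepsilon_s\quad\text{for all }y\ge0.\tag{13}
$$

**Noise above the thresholds.** Let $\bar\xi^a_n$ be the average of the first $n$ noise vectors of action $a$. For $a\in[K]$ and $u'\in\mathcal U$, define

$$
W^a=\sum_i\sup_{n\ge1}n\big(|\bar\xi^a_{n,i}|-p(n)\big)_+,\qquad Z_{u'}=\sum_i\sup_{n\ge1}\big(|\bar\xi^{a^\star}_{n,i}|-c_{u'}(n)\big)_+.
$$

Let $W=\sum_aW^a$ and $Z=Z_u+Z_{L_0}$.

Apply Lemma 3 with $\gamma=\beta/u'$ and $\lambda=u'\log(em/u')/\beta$, for which $e^{-2\gamma\lambda}=(u'/(em))^2$. The excess over $p=\min_{u'}c_{u'}$ is at most the sum of the excesses over the $c_{u'}$. Since $\sum_{u'\in\mathcal U}u'\le2m$,

$$
\mathbb EW^a\le\sum_{u'\in\mathcal U}m\Big(\frac{u'}{em}\Big)^2\frac\beta{u'}\le\beta,\qquad\mathbb EZ_{u'}\le m\Big(\frac{u'}{em}\Big)^2\frac{u'}\beta\le\frac{(u')^2}\beta.\tag{14}
$$

In particular, $\mathbb EZ\le2\omega$. These bounds use no independence between variables.

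**Upper bound on an index.** Consider a round $t$ of the epoch, and let $\bar r=\sum_bN^br^b/(t-1)$. Apply (10) to each term of $D^{ab}$, with $\theta=\mu^a_i-\mu^b_i$. Using $p\le q$, (13), and subadditivity of $(\cdot)_+$, we get

$$
D^{ab}\le r^a-r^b+4s\big(q(N^a)+q(N^b)\big)+2\varepsilon_s+\frac{W^a}{N^a}+\frac{W^b}{N^b}.
$$

Now average over $b$ with weights $N^b/(t-1)$. Since $t-1\ge H$, the average of $1/N^b$ is at most $K/H$, and that of $W^b/N^b$ is at most $W/H$. With (12), this gives

$$
\tau^a\le r^a-\bar r+\frac{12\kappa\beta+W^a}{N^a}+12\omega+\frac WH+2\varepsilon_s.\tag{15}
$$

**Lower bound on the optimal index.** Apply (11) to each term of $D^{a^\star b}$, with $U=c_u(N^{a^\star})+c_u(N^b)$. Both $c_u$ and $q$ are at least $p$, so

$$
D^{a^\star b}\ge r^{a^\star}-r^b-4s\big(c_u(N^{a^\star})+c_u(N^b)\big)-2\varepsilon_s-Z-\frac{2W^b}{N^b}.
$$

By (12), the term containing $c_u$ has size at most $8\beta/N^{a^\star}+8\beta/N^b+16\omega$. The bonus in the index cancels the first of these three parts. Averaging over $b$ gives

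$$
\tau^{a^\star}\ge r^{a^\star}-\bar r-24\omega-\frac{2W}H-Z-2\varepsilon_s.\tag{16}
$$

**Conclusion.** If $a$ is taken in round $t$, then $\tau^a\ge\tau^{a^\star}$. By (15) and (16),

$$
\Delta^a\le\frac{12\kappa\beta+W^a}{N^a_{t-1}}+36\omega+\frac{3W}H+Z+4\varepsilon_s.\tag{17}
$$

Suppose that $a$ is taken $n_a\ge1$ times in the part of the epoch up to round $T$. At the last of these plays, $N^a_{t-1}\ge n_a$, thanks to the initial play. Multiply (17) for that round by $n_a$ and sum over $a$. With $H'=\sum_an_a\le H$, the regret of the epoch is at most

$$
12\kappa K\beta+W+36\omega H+3W+HZ+4\varepsilon_sH'.
$$

By (14) and $\omega H=\kappa K\beta$, its expectation is at most

$$
54\kappa K\beta+4\varepsilon_sH'=54\frac{\psi(s)^2}{\psi(L_0)}\sqrt{KH}+4\varepsilon_sH'.
$$

Over the epochs with $H<T$, we have $\sum\sqrt H\le(2+\sqrt2)\sqrt T$ and $\sum H'\le T$. The initial plays cost at most $\sum_a\Delta^a$. Since $54(2+\sqrt2)<185$, the theorem follows. ∎

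### A.4 Computing the Radius

Let $M=\hat\Sigma$ and write $\|z\|_M^2=z^\top Mz$. With maxima taken over $L$-sets, define

$$
A=\max_S\|\mathbf 1_S/L\|_M^2,\qquad D=\max_S\frac1L\sum_{i\in S}M_{ii}.
$$

By the definition of $w$, (4), and Jensen's inequality,

$$
\max\{A,D/k\}\le w(M)\le A+D/k.
$$

Draw $\lceil2\ell e^d\rceil$ independent uniform tuples $J\in[m+L]^k$. Let $\tilde A$ be the maximum, over these tuples and all $L$-sets $S$, of

$$
\frac2L\mathbf 1_S^\top Mu_J-\|u_J\|_M^2=\|\mathbf 1_S/L\|_M^2-\|\mathbf 1_S/L-u_J\|_M^2.
$$

The left side is affine in $\mathbf 1_S$, so sorting maximizes it for each $J$. Sorting also computes $D$. The number of tuples is polynomial, since $e^d=2eKT^2m/(L\delta)$.

The right side shows that $\tilde A\le A$. For a set $S$ attaining $A$, we have $\langle\|\mathbf 1_S/L-u_J\|_M^2\rangle_S\le D/k$. Thus at least half of the tuples in $S^k$ have squared distance at most $2D/k$. Each draw produces such a tuple with probability at least $e^{-k\Lambda}/2\ge e^{-d}/2$.

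With probability at least $1-e^{-\ell}$, therefore, $\tilde A\ge A-2D/k$. On this event, $\tilde w=(\tilde A+3D/k)_+$ satisfies

$$
w(M)\le\tilde w\le4w(M).
$$

Use $\tilde w$ in (3), computing it once for each unordered pair of actions and each $n$. The radius stays valid, stays below $L\sqrt{2x}$, and at most doubles. The extra failure event was already counted in Appendix A.2, so Theorem 1 holds with a larger $C$. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 A Family of Hard Instances

Fix $1\le s_0\le s\le m$, a divisor $g$ of $s$, $v\in(0,1]$ and $\Delta>0$. Let $M=\lfloor m/s\rfloor$. Divide $Ms$ of the variables into $g$ groups, each made of $M$ blocks of size $s/g$.

Under every action and under the baseline, the variables of a block share one $\mathcal N(0,v)$ noise term. These terms are independent across blocks, and the remaining variables are noiseless. The largest variance of a sum of at most $s$ payoffs is then $vs^2/g$. The baseline mean is zero.

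- In the instance $\nu_0$, action 1 has mean $\Delta/s_0$ on the first $s_0$ variables. All other means are zero. This instance is $s_0$-sparse, and every action $a\ge2$ has gap $\Delta$.
- For $a\ge2$ and $j\in[M]^g$, the instance $\nu_{a,j}$ differs from $\nu_0$ only in action $a$. In each group, this action has mean $2\Delta/s$ on the block selected by $j$. This instance is $s$-sparse, and every action other than $a$ has gap $\Delta$ or $2\Delta$.

Let $\mathbb P_0$ and $\mathbb P_{a,j}$ be the corresponding laws, and let $\bar{\mathbb P}_a$ be the average of $\mathbb P_{a,j}$ over $j$.

**Lemma 5.** *Fix a policy, an action $a\ge2$ and an integer $n\ge0$. Let $E=\{N^a_T\le n\}$ and $\zeta=4n\Delta^2/(vs^2)$.*

1. *If $\zeta\le\frac15\log(1+M/g)$, then $\bar{\mathbb P}_a(E)\ge\mathbb P_0(E)-1/4$.*
2. *If $\mathbb P_{a,j}(E)\le\delta$ for some $j$, then $g\zeta/2\ge\mathbb P_0(E)\log(1/\delta)-\log2$.*

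*Proof.* To decide whether $E$ holds, run the policy until it reaches the horizon or requests an $(n+1)$-th sample of $a$. Thus $E$ depends only on $y^a_1,\dots,y^a_n$ and on independent data whose law is the same in all the instances being compared. It suffices to bound divergences between the laws of these $n$ vectors.

Under $\mathbb P_0$, the likelihood ratios for shifting the individual blocks are independent, with mean $1$ and second moment $e^\zeta$. The likelihood ratio of the mixture is the product, over groups, of the average ratio in the group. Its $\chi^2$-divergence from the law under $\mathbb P_0$ therefore satisfies

$$
1+\chi^2=\Big(1+\frac{e^\zeta-1}M\Big)^g.
$$

In case 1, concavity gives $e^\zeta-1\le M/(5g)$, so $\chi^2\le e^{1/5}-1<1/4$. The total variation distance is then at most $\frac12\sqrt{\chi^2}\le1/4$.

For case 2, the Kullback–Leibler divergence between the two laws is $g\zeta/2$. Apply the data-processing inequality and the binary bound $\mathrm{kl}(\alpha,\alpha')\ge\alpha\log(1/\alpha')-\log2$. ∎

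### B.2 Proof of Proposition 1

Use the family above with $s=L$ and $s_0=1$. We may assume $B<\Delta T/3$. Let

$$
n=\Big\lfloor\frac{2B}{(K-1)\Delta}\Big\rfloor.
$$

Under $\nu_0$, the event $R_T\le B$ forces at least half of the actions $a\ge2$ to have $N^a_T\le n$. Hence, for some $a\ge2$, the event $E=\{N^a_T\le n\}$ satisfies $\mathbb P_0(E)\ge(1-\delta)/2\ge0.49$.

Under $\nu_{a,j}$, the event $E$ implies $R_T\ge\Delta(T-n)\ge\Delta T-2B>B$. So $\mathbb P_{a,j}(E)\le\delta\le1/100$ for every $j$. The two parts of Lemma 5, with $M\ge m/(2L)$, give

$$
\zeta>\frac15\log\Big(1+\frac Mg\Big)\ge\frac1{10}\log\Big(1+\frac m{gL}\Big),\qquad\zeta\ge\frac1{2g}\log\frac1\delta.
$$

Finally,

$$
B\ge\frac{(K-1)\Delta n}2=\frac{(K-1)vL^2\zeta}{8\Delta}.
$$

Averaging the two bounds on $\zeta$ and using $V=vL^2/g$ proves the claim. ∎

### B.3 Proof of Proposition 2

Let $B=\mathcal R_\pi(s_0)$. This is positive, because the first action cannot be optimal in every instance. Use the family above with $g=v=1$ and

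$$
\Delta=\min\Big\{\frac{s_0}2,\ \frac{(K-1)s^2\log(1+M)}{40B}\Big\},\qquad n=\Big\lfloor\frac{2B}{(K-1)\Delta}\Big\rfloor.
$$

All expected payoffs lie in $[0,1]$. Since $\nu_0$ is $s_0$-sparse, some $a\ge2$ has $\mathbb E_0N^a_T\le B/((K-1)\Delta)$. By Markov's inequality, $E=\{N^a_T\le n\}$ satisfies $\mathbb P_0(E)\ge1/2$. Moreover,

$$
\zeta\le\frac{8B\Delta}{(K-1)s^2}\le\frac15\log(1+M).
$$

By Lemma 5, $\mathbb P_{a,j}(E)\ge1/4$ for some $j$. Therefore

$$
\mathcal R_\pi(s)\ge\frac{\Delta(T-n)}4\ge\frac{\Delta T-2B}4.
$$

Since $B\le\mathcal R_\pi(s)$, this gives $\mathcal R_\pi(s)\ge\Delta T/6$. The claim follows from $K-1\ge K/2$ and $\log(em/s)\le1+\log(1+M)\le3\log(1+M)$. ∎

### B.4 Proofs of Corollaries 1 and 2

In an $s$-sparse instance with expected payoffs in $[0,1]$, every gap is at most $2s$. For $T\ge K$ and $s\ge L_0$, Theorem 2 therefore gives

$$
\mathcal R_{\mathrm{Alg.\,2}}(s)\le187\frac{\psi(s)^2}{\psi(L_0)}\sqrt{KT}.\tag{18}
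$$

**Corollary 1.** The lower bound is Proposition 2 with $s_0=s=L$. For the upper bound, every policy has regret at most $2LT$, which settles the case $T<K$. For $T\ge K$, combine this bound with (18) for $L_0=s=L$. ∎

**Corollary 2.** The assumption on $T$ means that $m^2\sqrt{KT}\le T$. By Corollary 1, there is a universal $c_1>0$ such that

$$
B:=\mathcal R_\pi(1)\ge c_1\psi(1)\sqrt{KT}.
$$

Let $L_0$ be the largest element of $[m]$ with $c_1\psi(L_0)\sqrt{KT}\le B$.

If $s\le L_0$, then (18) at level $L_0$ gives

$$
\mathcal R_{\mathrm{Alg.\,2}}(s)\le187\psi(L_0)\sqrt{KT}\le CB\le C\,\mathcal R_\pi(s).
$$

If $s>L_0$, then $L_0<m$, and maximality gives

$$
B<c_1\psi(L_0+1)\sqrt{KT}\le2c_1\psi(L_0)\sqrt{KT}.
$$

Proposition 2 with $s_0=1$ yields

$$
\mathcal R_\pi(s)\ge c\min\Big\{T,\ \frac{\psi(s)^2}{\psi(L_0)}\sqrt{KT}\Big\}.
$$

The second entry is at most $m^2\sqrt{KT}\le T$, so it is the minimum. Comparing with (18) completes the proof. ∎
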